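# Sharp dimension and correlation limits for heavy tailed combinations of Gaussian p-values

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Cauchy, Lévy and harmonic mean tests combine dependent p-values using critical values that ignore the dependence. We study their size when the $d$ underlying statistics are jointly normal with correlations in $[0,\rho]$ for a fixed $0<\rho<1$, the level $\alpha$ tends to zero, and $d$ grows at most polynomially in $1/\alpha$. For every such correlation matrix, the excess size of the Cauchy and harmonic mean tests lies, up to $o(\alpha)$, between two explicit multiples of the amount by which the minimum p-value test falls short of its level. The Lévy test has the size of the minimum p-value test up to $o(\alpha)$. The four tests are therefore asymptotically exact for the same matrices. For $d=[\alpha^{-a}]$, they are exact uniformly over the class if and only if $a<(1-\rho)/\rho$, and we find the extreme sizes below, at and above this threshold. For larger $a$, exactness persists when the largest eigenvalue is at most $(d/\alpha)^{1-\rho-\delta}$ for a fixed $\delta>0$. The exponent $1-\rho$ cannot be raised.

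*Key words and phrases:* Cauchy transformation; Combining p-values; Gaussian isoperimetry; Harmonic mean; Lévy transformation; Type I error

## 1. Introduction

A global test in meta-analysis or genomics often has to be built from many p-values whose dependence is unknown. Heavy tailed transformations are popular for this task because a few small p-values tend to dominate the transformed sum. The main examples are the Cauchy test of Liu and Xie (2020), the harmonic mean of Wilson (2019) and the Lévy test of Wilson (2021). Under completely arbitrary dependence, the harmonic mean needs a correction of order $\log d$ (Vovk and Wang, 2020), so some structure is needed to justify the uncorrected tests.

For a fixed number $d$ of p-values and a level $\alpha\to0$, the theory is well developed. Fang et al. (2023) treated regularly varying transformations. Gui, Jiang and Wang (2025) showed that, for normal statistics that are not perfectly correlated, such tests are asymptotically equivalent to the Bonferroni test. Gui, Mao, Wang and Wang (2025) and Chakraborty et al. (2025) studied tail dependent p-values. In the opposite regime, with $\alpha$ fixed and $d\to\infty$, Ota (2026) found the exactness condition for the Cauchy test in the exchangeable Gaussian model.

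When $d\approx\alpha^{-a}$ diverges as $\alpha\to0$, the available results for Gaussian statistics are sufficient conditions. Liu and Xie (2020) required bounded eigenvalues and $a<1/2$. Long et al. (2023) replaced the eigenvalue condition by a condition on joint tails, again with $a\le1/2$. The closest work is Theorem 3 of Kim and Park (2025). It allows all correlation matrices with entries in $[0,\rho]$ off the diagonal, provided

$$a<\frac{1-\rho^2}{(\sqrt3\rho+\sqrt2)^2}\ \ \text{(Cauchy)},\qquad a<\frac{2(1-\rho^2)}{5\rho^2+4\sqrt3\rho+2}\ \ \text{(Lévy)}. \tag{1.1}$$

Yang and Xue (2026) allowed approximate p-values and a reference law that is only pairwise normal. Their condition for the Cauchy test is $\rho\sqrt{1+3a}+\sqrt{2(1-\rho^2)a}<1$.

In this paper, we give necessary and sufficient conditions in the model of Kim and Park (2025), for $d$ of any polynomial order in $1/\alpha$. The main result compares each combination test with the minimum p-value test, one correlation matrix at a time. It shows that the correct exponent for both tests in (1.1) is $(1-\rho)/\rho$, which exceeds all the ranges above for the same $\rho$. It also yields the extreme sizes in the critical window and a sharp exponent for the growth of the eigenvalues. The proofs use joint normality through convexity and Gaussian isoperimetry, in place of a summation of bivariate tail probabilities.

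Section 2 defines the tests and the model. Section 3 gives the results on Type I error, and Section 4 compares the rejection regions. Section 5 concludes. The proofs are in the supplementary materials at the end.

## 2. Test statistics and dependence model

Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and survival function, and let $[x]$ be the integer part of $x$. Under the global null hypothesis, $\mathbf X\sim N_d(0,\Sigma)$ for a correlation matrix $\Sigma=(\rho_{ij})$. The p-values are either all right-tailed, $p_i=\bar\Phi(X_i)$, or all two-sided, $p_i=2\bar\Phi(|X_i|)$. The tests reject when

$$\begin{aligned}
\text{Cauchy:}&\quad T_{\rm Cauchy}=d^{-1}\textstyle\sum_i\cot(\pi p_i)\ge c_\alpha=\cot(\pi\alpha),\\
\text{Lévy:}&\quad T_{\text{Lévy}}=d^{-2}\textstyle\sum_i\{\Phi^{-1}((1+p_i)/2)\}^{-2}\ge l_\alpha=\{\Phi^{-1}((1+\alpha)/2)\}^{-2},\\
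\text{gHMP}(\eta):&\quad d\big(\textstyle\sum_ip_i^{-1/\eta}\big)^{-\eta}<\alpha,\\
\text{minP:}&\quad \min_ip_i\le1-(1-\alpha)^{1/d}.
\end{aligned}$$

The harmonic mean test is gHMP(1). We write $\mathcal E_{\rm Cauchy}$ for the rejection event of the Cauchy test and $R_{\rm Cauchy}=P(\mathcal E_{\rm Cauchy})/\alpha$ for its relative size, and similarly for the other tests. A test is *asymptotically exact* if its relative size tends to 1.

Fix $0<\rho<1$ and $A>0$. All results assume

$$\Sigma\in\mathcal F_{d,\rho}=\{\Sigma:0\le\rho_{ij}\le\rho\text{ for }i\ne j\},\qquad 2\le d\le\alpha^{-A},\qquad\alpha\to0. \tag{2.1}$$

The constant $A$ may be arbitrarily large, and $\Sigma$ may be singular. Every $o(\cdot)$ term is uniform over the $d$ and $\Sigma$ in (2.1). We put

$$a=\frac{\log d}{\log(1/\alpha)},\qquad a^*=\frac{1-\rho}{\rho}.$$

## 3. Type I error

### 3.1 Size for a given correlation matrix

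By the union bound, $R_{\rm minP}\le1+o(1)$. The following theorem shows that the shortfall $1-R_{\rm minP}$ governs the error of the other tests.

**Theorem 1.** *Assume (2.1).*

1. *We have*
$$a^*(1-R_{\rm minP})-o(1)\ \le\ R_{\rm Cauchy}-1\ \le\ a\,(1-R_{\rm minP})+o(1), \tag{3.1}$$
*and the same bounds hold for $R_{{\rm gHMP}(1)}$.*
2. *We have $R_{\text{Lévy}}=R_{\rm minP}+o(1)$. For each fixed $0<\eta<1$, we also have $R_{{\rm gHMP}(\eta)}=R_{\rm minP}+o(1)$.*

Since $a^*>0$ and $a\le A$, the next statement is immediate.

**Corollary 1.** *Along any sequence $(\alpha,d,\Sigma)$ satisfying (2.1), if one of the Cauchy, Lévy, minP and gHMP$(\eta)$ tests, with fixed $0<\eta\le1$, is asymptotically exact, then all of them are.*

**Remark 1.** The two sides of (3.1) identify the critical exponent. If $a$ stays below $a^*$ by a fixed amount, they are compatible only when $R_{\rm minP}\to1$. If $a\to a^*$, they coincide and give, for every $\Sigma$,
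$$\rho R_{\rm Cauchy}+(1-\rho)R_{\rm minP}=1+o(1).$$

### 3.2 Comparison of the Cauchy and Lévy tests over $\mathcal F_{d,\rho}$

Define
$$\Delta=\frac{\sqrt{2\log d}-\sqrt{2(1-\rho)\log(d/\alpha)}}{\sqrt\rho}.$$

**Theorem 2.** *Assume (2.1), and take suprema and infima over $\Sigma\in\mathcal F_{d,\rho}$.*

1. *We have*
$$\sup R_{\rm Cauchy}=1+a\Phi(\Delta)+o(1),\qquad\inf R_{\rm Cauchy}=1+o(1),$$
$$\sup R_{\text{Lévy}}=1+o(1),\qquad\inf R_{\text{Lévy}}=1-\Phi(\Delta)+o(1).$$
*The first line also holds for gHMP$(1)$. The second also holds for minP and for gHMP$(\eta)$ with fixed $0<\eta<1$.*
2. *Each of these tests is asymptotically exact uniformly over $\mathcal F_{d,\rho}$ if and only if*
$$\frac{\log d-a^*\log(1/\alpha)}{\sqrt{\log(1/\alpha)}}\to-\infty. \tag{3.2}$$
3. *For right-tailed p-values and $\rho_{ij}=\rho$ for all $i\ne j$, we have $R_{\rm Cauchy}=1+a^*\Phi(\Delta)+o(1)$.*

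Parts 1 and 3 show that neither constant in (3.1) can be improved. If the ratio in (3.2) tends to a finite $x$, then $\Delta\to\rho x/\sqrt{2(1-\rho)}$, so part 1 describes the whole critical window. In the parametrization of Kim and Park (2025), the theorem reads as follows.

**Corollary 2.** *Fix $0<\rho<1$ and $a_C,a_L>0$. For $d=[c_\alpha^{a_C}]$,*
$$\lim_{\alpha\to0}\sup_{\Sigma\in\mathcal F_{d,\rho}}R_{\rm Cauchy}=\begin{cases}1,&a_C<a^*,\\ 1+a^*/2,&a_C=a^*,\\ 1+a_C,&a_C>a^*.\end{cases}$$
*For $d=[l_\alpha^{a_L}]$, the supremum of $R_{\text{Lévy}}$ over $\mathcal F_{d,\rho}$ tends to 1 for every $a_L$. The infimum tends to $1$, $1/2$ or $0$ according as $2a_L$ is below, equal to or above $a^*$.*

The table compares the upper limits on $a$.

| $\rho$ | Cauchy, (1.1) | Lévy, (1.1) | Sharp limit $a^*$ |
|---|---|---|---|
| 0.1 | 0.393 | 0.722 | 9 |
| 0.5 | 0.144 | 0.223 | 1 |
| 0.9 | 0.021 | 0.031 | 0.111 |

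Thus the two tests have the same range of exactness, although (1.1) suggests otherwise. Outside that range they fail in opposite directions: the Cauchy test becomes liberal and the Lévy test becomes conservative.

### 3.3 Diverging eigenvalues

When $a>a^*$, exactness depends on how widespread the correlation is. Let
$$k(\Sigma)=d^{-1}\textstyle\sum_{i,j}\rho_{ij}^2\le\lambda_{\max}(\Sigma),$$
where $\lambda_{\max}$ is the largest eigenvalue. In genomic applications, $k(\Sigma)$ is the average linkage disequilibrium score.

**Theorem 3.** *Assume (2.1), and fix $0<\delta<1-\rho$.*

1. *All the tests in Corollary 1 are asymptotically exact, uniformly over the $\Sigma\in\mathcal F_{d,\rho}$ with $k(\Sigma)\le(d/\alpha)^{1-\rho-\delta}$.*
2. *If $(d/\alpha)^{1-\rho+\delta}\le d$, there are $\Sigma\in\mathcal F_{d,\rho}$ with $\lambda_{\max}(\Sigma)\le(d/\alpha)^{1-\rho+\delta}$ for which $R_{\rm Cauchy}\ge1/\rho-o(1)$ and $R_{\text{Lévy}}\to0$.*

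Within (2.1), part 1 removes both the bounded eigenvalue condition and the restriction $a<1/2$ of Liu and Xie (2020).

**Remark 2.** For two-sided p-values, the proofs do not use the signs of the correlations. All results then hold on the larger class $\{\Sigma:|\rho_{ij}|\le\rho\text{ for }i\ne j\}$.

## 4. Asymptotic equivalence with the minimum p-value test

The comparison in Theorem 1 extends from sizes to rejection events.

**Theorem 4.** *Assume (2.1).*

1. *The symmetric difference of $\mathcal E_{\text{Lévy}}$ and $\mathcal E_{\rm minP}$ has probability $o(\alpha)$. The same holds for gHMP$(\eta)$ with fixed $0<\eta<1$.*
2. *We have $P(\mathcal E_{\rm minP}\setminus\mathcal E_{\rm Cauchy})=o(\alpha)$ and*
$$\frac{1-R_{\rm minP}}{\rho}-o(1)\le\frac{P(\mathcal E_{\rm Cauchy}\setminus\mathcal E_{\rm minP})}{\alpha}\le(1+a)(1-R_{\rm minP})+o(1).$$
*The same holds for gHMP$(1)$.*

Under (2.1), the fixed-dimensional equivalence of Gui, Jiang and Wang (2025) therefore always persists for the Lévy test. For the Cauchy test, it persists precisely when that test is asymptotically exact.

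## 5. Concluding remarks

For jointly normal statistics with correlations in $[0,\rho]$ and polynomially many p-values, the heavy tailed tests considered here are asymptotically exact precisely when the union bound is tight. This gives the dimension exponent $(1-\rho)/\rho$ and the eigenvalue exponent $1-\rho$. The results concern the null hypothesis and equal weights, and they come with no rate of convergence. We have not treated $\rho\to1$, faster than polynomial growth of $d$, or the critical window in Theorem 3.

## Supplementary Materials

### S1 Notation and auxiliary lemmas

It suffices to argue along an arbitrary sequence satisfying (2.1), for small enough $\alpha$. Positive constants $c,C$ may depend on $\rho$, $A$ and any parameter declared fixed. With $\gamma$ the standard Gaussian measure, we use the following results.

* **Ehrhard (1983).** For convex sets $K_0,K_1$ and $0\le\theta\le1$, $\Phi^{-1}\{\gamma((1-\theta)K_0+\theta K_1)\}\ge(1-\theta)\Phi^{-1}\{\gamma(K_0)\}+\theta\Phi^{-1}\{\gamma(K_1)\}$.
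* **Gaussian isoperimetry (Borell, 1975).** If $E$ is closed and $\gamma(E)\ge\bar\Phi(z)$, then the points within distance $s$ of $E$ have measure at least $\bar\Phi(z-s)$.
* **Gaussian concentration (Boucheron et al., 2013).** A $\sigma$-Lipschitz function exceeds its mean by $s>0$ with $\gamma$-probability at most $e^{-s^2/(2\sigma^2)}$.
* **Slepian (1962).** For centered normal vectors with unit variances, $P(\max_iY_i>x)$ does not increase when the correlations increase.
* **Prékopa (1973).** Marginals of log-concave functions are log-concave.

Put $t=1/\alpha$, $L=\log t$ and $r=L^{-1/4}$. Let $h=1/\bar\Phi$, $J=\log h$ and $\kappa=J'=\phi h$. The normal hazard rate satisfies $\kappa(x)>\max(x,0)$ and $0<\kappa'<1$, and $\kappa(x)\le x+1$ for $x\ge0$.

For right-tailed p-values let $Y=\mathbf X$ and $n=d$. For two-sided p-values let $Y=(\mathbf X,-\mathbf X)$ and $n=2d$. The correlation matrix $\Gamma$ of $Y$ satisfies $\Gamma_{ij}\le\rho$ for $i\ne j$, and this is its only property used in S1 and S2. Define
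$$S=\frac1n\sum_ih(Y_i),\qquad w_i=\frac{h(Y_i)}{nS},\qquad Y_*=\max_iY_i,\qquad w_*=\max_iw_i.$$

Define $u$ by $h(u)=nt$, and put $B=tP(Y_*>u)$. Then $u=\sqrt{2\log(dt)}+o(1)$, so $u^2=2(1+a+o(1))L$. The event $\{Y_*>u\}$ is the Bonferroni event $\{\min p_i<\alpha/d\}$. It is contained in $\mathcal E_{\rm minP}$, and the difference has probability $O(\alpha^2)$ by the union bound. Hence $R_{\rm minP}=B+o(1)$.

Truncating each $h(Y_i)$ at $ny$ and applying Markov's inequality gives
$$P(S\ge y)\le\{1+\log(ny)\}/y,\qquad y\ge1. \tag{S.1}$$

Write $Y_i=\langle v_i,G\rangle$ with unit vectors $v_i$ and $G\sim\gamma$. Regard $F=\log S$ as a function of $G$. It is convex, because $J$ is convex, and $\nabla F=\sum_jw_j\kappa(Y_j)v_j$.

Let $G^i(s)=G+(s-Y_i)v_i$. This random line is independent of $Y_i$, and $G=G^i(Y_i)$. Along it, the coordinates are $Y^i_j(s)=Y_j-\Gamma_{ij}Y_i+\Gamma_{ij}s$, and we put $F_i(s)=F(G^i(s))$. Since $h\phi=\kappa$, all nonnegative functions $\psi_i$ satisfy
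$$E\Big[S\sum_iw_i\psi_i(G)\Big]=\frac1n\sum_iE\int_{\mathbb R}\kappa(s)\,\psi_i(G^i(s))\,ds. \tag{S.2}$$
This change of measure is in the spirit of Siegmund and Yakir (2000).

Finally, define
$$M_i=\max_{j\ne i}\frac{Y_j-\Gamma_{ij}Y_i}{1-\Gamma_{ij}},\qquad b(x)=\frac1n\sum_iP(M_i\le x),\qquad B(x)=\frac{P(Y_*>x)}{n\bar\Phi(x)},$$
so that $B=B(u)$. The coordinate $i$ is maximal at $G^i(s)$ exactly when $s\ge M_i$, and ties in $Y$ have probability zero. Thus $B(x)=E\{b(Z)\mid Z>x\}$ for a standard normal $Z$; this representation is used by Chernozhukov et al. (2015). Both $b$ and $B(\cdot)$ are therefore nondecreasing, and for $x>0$,
$$b(x)\le B(x)\le b(x+r)+e^{-rx}. \tag{S.3}$$

**Lemma S1.** *If $x=u+o(1)$, then $B(x)=B+o(1)$ and $b(x)=B+o(1)$.*

*Proof.* By Ehrhard's inequality, $g(x)=\Phi^{-1}\{P(Y_*\le x)\}$ is concave for $x>0$. Also,
$$J(g(x))=J(x)-\log n-\log B(x). \tag{S.4}$$
Let $|x-u|\le1$. Then $J(g(x))\ge L-\kappa(u)$, so $g(x)\ge\sqrt L$. Since $B(\cdot)$ is nondecreasing,
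$$\sqrt L\,\{g(x+1)-g(x)\}\le J(g(x+1))-J(g(x))\le J(x+1)-J(x)\le C\sqrt L.$$
So $0\le g(x+1)-g(x)\le C$. For $0\le\theta\le1$, concavity of $g$ together with $J'>0$ and $J''<1$ gives
$$J(g(x+\theta))\ge(1-\theta)J(g(x))+\theta J(g(x+1))-C\theta.$$
Subtract $J(x+\theta)\le(1-\theta)J(x)+\theta J(x+1)$, and use (S.4) and $B(x+1)\le1$. This yields
$$B(x+\theta)\le e^{C\theta}B(x)^{1-\theta}\le e^{C\theta}\{B(x)+\theta\}\le B(x)+C'\theta.$$
The first claim follows, and the second then follows from (S.3). ∎

**Lemma S2.** *For fixed $K\ge1$ and $0<\epsilon<1$, we have $P\{h(Y_*)>nt/K,\ w_*<1-\epsilon\}=o(1/t)$.*

*Proof.* Define $x_0<x_1<x$ by $h(x)=nt/K$, $x_1=x-r$ and $h(x_0)=h(x_1)/2$. All three are $u+o(1)$. Let $D_i(s)=\sum_{j\ne i}h(Y^i_j(s))/h(s)$, so that $w_i=1/\{1+D_i(Y_i)\}$. For $s\ge M_i$ we have $Y^i_j(s)\le s$, and hence
$$(\log D_i)'(s)\le-(1-\rho)\kappa(s). \tag{S.5}$$

The event $E_i=\{M_i\le x_0,\ D_i(x_1)>L^2\}$ is independent of $Y_i$. On $E_i\cap\{x_0<Y_i\le x_1\}$, the coordinate $i$ is the unique maximum, and $S\ge L^2h(x_0)/n$ by (S.5). These events are disjoint, so (S.1) gives
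$$\sum_i\frac{P(E_i)}{2h(x_0)}\le\frac{CLn}{L^2h(x_0)}.$$
Thus $n^{-1}\sum_iP(E_i)=O(1/L)$.

If $M_i\le x_0$, $Y_i>x$ and $E_i$ fails, then (S.5) gives $D_i(Y_i)\le L^2e^{-(1-\rho)rx_1}\to0$. In that case $w_i\ge1-\epsilon$. The probability in the lemma is therefore at most
$$\sum_iP(E_i,\,Y_i>x)+\sum_iP(Y_i>x,\ x_0<M_i\le Y_i)=\frac Kt\{O(1/L)+B(x)-b(x_0)\}.$$
Lemma S1 completes the proof. ∎

**Lemma S3.** *For fixed $0<\epsilon<1$, we have $P\{S\ge t,\ |\nabla F|\le(1-\epsilon)\sqrt{2L}\}=o(1/t)$.*

*Proof.* Let $E$ be the corresponding closed set of values of $G$, and let $z=\sqrt{2L}$. Since $\bar\Phi(z)=o(1/t)$, it suffices to rule out $\gamma(E)\ge\bar\Phi(z)$.

In that case, by isoperimetry, the points within distance $\epsilon z$ of $E$ have measure at least
$$\bar\Phi((1-\epsilon)z)\ge cL^{-1/2}e^{-(1-\epsilon)^2L}.$$
At all these points, convexity gives $F\ge L-\epsilon(1-\epsilon)z^2=\{(1-\epsilon)^2+\epsilon^2\}L$. By (S.1), their measure is at most $CLe^{-(1-\epsilon)^2L-\epsilon^2L}$. This is a contradiction for large $L$. ∎

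### S2 The tail of $S$

**Proposition S1.** *The quantity $R=tP(S>t)$ satisfies*
$$B+(1-B)/\rho-o(1)\le R\le B+(1+a)(1-B)+o(1).$$

*Proof of the upper bound.* Put
$$Q=\sum_iw_i\frac{\langle v_i,\nabla F\rangle_+}{\kappa(Y_i)}.$$
Apply (S.2) with $\psi_i=S^{-1}1\{S>t\}\langle v_i,\nabla F\rangle_+/\kappa(Y_i)$. Since $F_i$ is convex, the set $\{F_i'>0\}$ is an interval on which $F_i$ increases. Therefore
$$E[Q;\,S>t]=\frac1n\sum_iE\int(F_i')_+\,e^{-F_i}\,1\{F_i>L\}\,ds\le\frac1t. \tag{S.6}$$
Moreover,
$$|\nabla F|^2=\sum_iw_i\kappa(Y_i)\langle v_i,\nabla F\rangle\le\kappa(Y_*)^2Q.$$

Fix $0<\epsilon<1/2$, and split $\{S>t\}$ into two parts.

* On $\{Y_*>u\}$, which is contained in $\{S>t\}$, Lemma S2 gives $w_*\ge1-\epsilon$ outside an event of probability $o(1/t)$. Then $|\nabla F|\ge(1-2\epsilon)\kappa(Y_*)$, so $Q\ge(1-2\epsilon)^2$.
* On $\{S>t,\ Y_*\le u\}$, Lemma S3 gives $Q\ge2(1-\epsilon)^2L/\kappa(u)^2\ge(1-2\epsilon)^2/(1+a)$ outside an event of probability $o(1/t)$.

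Now (S.6) implies
$$1\ge(1-2\epsilon)^2\Big(B+\frac{R-B}{1+a}\Big)-o(1).$$
Letting $\epsilon\downarrow0$ proves the upper bound.

*Proof of the lower bound.* Let $\bar P$ and $\bar E$ refer to $G$ together with an independent uniform index $i$. By (S.2),
$$R=\bar E\,I,\qquad I=\int\kappa(s)\,e^{L-F_i(s)}\,1\{F_i(s)>L\}\,ds.$$

By convexity, $F_i(0)\le\max\{F_i(Y_i),F_i(-Y_i)\}$, and both terms have the law of $F(G)$. So (S.1) gives $\bar P\{F_i(0)>L/2\}=o(1)$. We work on the event $F_i(0)\le L/2$ from now on.

There is a unique $s_0>0$ with $F_i(s_0)=L$, and $F_i$ increases beyond $s_0$. On $[0,s_0]$ we have $F_i\le L$, so all coordinates are at most $u$ and $F_i'\le\kappa(u)$. Hence
$$c\sqrt L\le\frac{L}{2\kappa(u)}\le s_0\le u.$$
On $[s_0,s_0+3r]$, all coordinates are at most $u+1$.

Put $s_1=s_0+r$ and $q=F_i'(s_1)/\kappa(s_0)$. For any fixed $\theta>0$, convexity shows that $q\le\theta$ implies
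$$I\ge\int_0^r\kappa(s_0)e^{-\theta\kappa(s_0)y}\,dy\ge\frac{1-e^{-cL^{1/4}}}{\theta}. \tag{S.7}$$
Fix $0<\epsilon<1-\rho$ and distinguish three cases.

*Case 1: $s_0>u-4r$.* Here $q\le\kappa(u+1)/\kappa(u-4r)=1+o(1)$, so $I\ge1-o(1)$. The inequalities $Y^i_j(s_0)\le u$ give
$$M_i\le s_0+\frac{u-s_0}{1-\rho}\le u+\frac{4r}{1-\rho}.$$
By Lemma S1, this case has $\bar P$-probability $\beta\le B+o(1)$.

*Case 2: $s_0\le u-4r$ and $q\le\rho+\epsilon$.* Here (S.7) gives $I\ge1/(\rho+\epsilon)-o(1)$.

*Case 3: $s_0\le u-4r$ and $q>\rho+\epsilon$.* We show that this case has probability $o(1)$. Write $w_j(s)$ for the weights at $G^i(s)$, and take $s\in[s_0+2r,s_0+3r]$. Convexity gives
$$F_i(s)-F_i(s_1)\ge(\rho+\epsilon)\kappa(s_0)(s-s_1).$$
For $j\ne i$ with $Y^i_j(s)\le s$, we have
$$J(Y^i_j(s))-J(Y^i_j(s_1))\le\rho\kappa(s)(s-s_1)\le\rho\{\kappa(s_0)+3r\}(s-s_1).$$
Thus $w_j(s)\le w_j(s_1)e^{-cL^{1/4}}$ for these $j$. Also $w_i(s)\le h(u-r)/h(u)\le e^{-cL^{1/4}}$. Consequently, at $G^i(s)$,
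$$U_i:=\sum_jw_j1\{Y_j\le Y_i\}\le\zeta:=2e^{-cL^{1/4}}.$$

On the other hand, $\sum_iw_i1\{U_i\le\zeta\}\le\zeta$ at every point. Indeed, if the sum is nonempty, it is at most $U_i$ for the index in it with the largest $Y_i$. Applying (S.2) with $\psi_i=1\{U_i\le\zeta,\ Y_*\le u+1\}$ gives
$$c\sqrt L\,r\,\bar P(\text{Case 3})\le\zeta\,E[S;\,Y_*\le u+1]\le\zeta J(u+1)=O(\zeta L).$$
So $\bar P(\text{Case 3})=o(1)$.

Combining the cases and using $\rho+\epsilon<1$,
$$R\ge\beta+\frac{1-\beta}{\rho+\epsilon}-o(1)\ge B+\frac{1-B}{\rho+\epsilon}-o(1).$$
Let $\epsilon\downarrow0$. ∎

The proposition also applies at any threshold $t'\sim t$. By Lemma S1, this changes $B$ by $o(1)$. Hence **$tP(S>t')$ satisfies the same two bounds whenever $t'\sim t$.**

### S3 Proofs of Theorems 1 and 4

*Harmonic mean.* For both kinds of p-values, $S-1\le d^{-1}\sum_ip_i^{-1}\le S$. In the two-sided case this follows from $p_i^{-1}=h(|X_i|)/2$ and $h(-|X_i|)\le2$. Thus $\mathcal E_{{\rm gHMP}(1)}$ lies between $\{S>t+1\}$ and $\{S>t\}$, and (3.1) follows for this test. Its rejection event also contains $\{Y_*>u\}$.

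*Cauchy.* The expansion $\pi\cot(\pi p)=\sum_{m\ge0}\{(m+p)^{-1}-(m+1-p)^{-1}\}$ shows that
$$|\pi\cot(\pi p)-p^{-1}+(1-p)^{-1}|\le1.$$
With $S^-=d^{-1}\sum_j(1-p_j)^{-1}$, we obtain
$$S-S^--2\le\pi T_{\rm Cauchy}\le S+1,\qquad\pi c_\alpha=t+O(1).$$
The upper bound in (3.1) follows.

For the lower bound, let $t'=t+2\sqrt t$. The conditional probability $P(S>t'\mid p_j)$ is nonincreasing in $p_j$. For right-tailed p-values, this holds because all $\rho_{ij}\ge0$. For two-sided p-values, $\{S\le t'\}$ is a symmetric convex set of values of $G$. By Prékopa's theorem, $P(S\le t'\mid X_j=s)$ is then even and log-concave in $s$, hence nonincreasing in $|s|$. This monotonicity goes back to Šidák (1967).

Chebyshev's inequality for oppositely ordered functions of $p_j$ now gives
$$E\big[\min\{(1-p_j)^{-1},dt^2\};\,S>t'\big]\le\{1+\log(dt^2)\}P(S>t').$$
The probability that some $(1-p_j)^{-1}$ exceeds $dt^2$ is at most $t^{-2}$. Hence
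$$P(S>t',\ S^->\sqrt t)\le t^{-2}+CLt^{-1/2}P(S>t')=o(1/t).$$
So $\{S>t'\}\subset\mathcal E_{\rm Cauchy}$ up to an event of probability $o(1/t)$. This proves the lower bound in (3.1).

We also have $P(Y_*>u,\ S\le t')\le P\{nt<h(Y_*)\le nt'\}\le1/t-1/t'=o(1/t)$. Therefore $P(\mathcal E_{\rm minP}\setminus\mathcal E_{\rm Cauchy})=o(\alpha)$. Together with (3.1), this proves part 2 of Theorem 4.

*Lévy and gHMP$(\eta)$ with $\eta<1$.* Let $S_\eta=n^{-1}\{\sum_ih(Y_i)^{1/\eta}\}^\eta$. Then
$$\{Y_*>u\}\subset\mathcal E_{{\rm gHMP}(\eta)}\subset\{S_\eta>t\}.$$
The function $z(p)=\Phi^{-1}((1+p)/2)$ is convex with $z(0)=0$ and $z'(0)=\sqrt{\pi/2}$. Thus $z(\alpha/d)\le z(\alpha)/d$ and $z(p)\ge\sqrt{\pi/2}\,p$. It follows that
$$\{Y_*>u\}\subset\mathcal E_{\text{Lévy}}\subset\{S_{1/2}\ge\sqrt{\pi/2}/z(\alpha)\},$$
where the last threshold is asymptotic to $t$.

Put $H=h(Y_*)/n$. It remains to show that $P(S_\eta\ge t',\ H\le t)=o(1/t)$ for any $t'\sim t$. Note that $S_\eta\le H^{1-\eta}S^\eta\le S$. Fix $K\geq2$ and $0<\epsilon<1/4$, and split the event according to $H$.

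* The event $(1-2\epsilon)t<H\le t$ has probability at most $4\epsilon/t$ by the union bound.
* If $t/K<H\le(1-2\epsilon)t$, then $w_*=H/S<1-\epsilon$. Lemma S2 bounds this part by $o(1/t)$.
* If $H\le t/K$, then $S\ge(1-o(1))K^{(1-\eta)/\eta}t$. Proposition S1, applied at that threshold, bounds this part by $(1+A+o(1))K^{-(1-\eta)/\eta}/t$.

Letting $K\to\infty$ and $\epsilon\downarrow0$ proves part 1 of Theorem 4, and hence part 2 of Theorem 1. ∎

### S4 Proof of Theorem 2 and Corollary 2

Let $B_m^\rho$ be the value of $B(u)$, at the present $u$, for an $m$-dimensional vector with common correlation $\rho$. For that vector with $m\ge2$, comparing covariances shows that
$$M_1\overset{\mathcal D}=\frac{\sqrt\rho\,Z_0+\max_{1\le j<m}Z_j}{\sqrt{1-\rho}},$$
with independent standard normal $Z_j$. As $m\to\infty$, the maximum is $\sqrt{2\log m}+o_p(1)$. So (S.3) gives
$$B_m^\rho=\Phi\Big(\frac{\sqrt{1-\rho}\,u-\sqrt{2\log m}}{\sqrt\rho}\Big)+o(1). \tag{S.8}$$
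This is uniform in $m$, since both sides tend to 1 along subsequences with bounded $m$. The maximum has mean at most $\sqrt{2\log m}$, so (S.3) and Gaussian concentration also give
$$1-B_m^\rho\le\exp\{-(\sqrt{1-\rho}\,u-\sqrt{2\log m})_+^2/4\}. \tag{S.9}$$

By Slepian's inequality, $B\ge B_n^\rho$ for every $\Sigma$. For the exchangeable matrix $\Sigma_\rho$ with correlation $\rho$, we have $B\le B_d^\rho$; in the two-sided case this uses a union bound over the two signs. Both $B_n^\rho$ and $B_d^\rho$ equal $1-\Phi(\Delta)+o(1)$. Hence
$$\inf B=1-\Phi(\Delta)+o(1),\quad\text{attained up to $o(1)$ at }\Sigma_\rho. \tag{S.10}$$
The identity matrix has $R_{\rm minP}=1$. With Theorem 1, this proves all the formulas in part 1 except the supremum for the Cauchy and harmonic mean tests. For these it gives the upper bound $1+a\Phi(\Delta)+o(1)$.

Next, note that
$$\Delta=\frac{2\sqrt\rho\,(\log d-a^*L)}{\sqrt{2\log d}+\sqrt{2(1-\rho)\log(dt)}}, \tag{S.11}$$
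where the denominator is of order $\sqrt L$. So (3.2) is equivalent to $\Delta\to-\infty$. Part 2 follows from (S.10) and Corollary 1.

For the remaining lower bound, pass to a subsequence on which $a\to a_\infty$.

* If $a_\infty\le a^*$, then $a\Phi(\Delta)=a^*\Phi(\Delta)+o(1)$ by (S.11). Applying (3.1) to $\Sigma_\rho$ gives the required bound, and also part 3 in this case.
* If $a_\infty>a^*$, then $\Phi(\Delta)\to1$. Choose $\rho'\in(1/(1+a_\infty),\rho)$. By (S.10) and (S.11) with $\rho'$ in place of $\rho$, the matrix $\Sigma_{\rho'}$ has $B\to0$. Theorem 1 with $\rho'$ then gives a relative size of at least $1/\rho'-o(1)$. Let $\rho'\downarrow1/(1+a_\infty)$.

To finish part 3 when $a_\infty>a^*$, note that (3.1) gives $R_{\rm Cauchy}\ge1/\rho-o(1)$. For right-tailed p-values and $\Sigma_\rho$, all entries of $\Gamma$ are at least $\rho$. By the Cauchy–Schwarz inequality,
$$Q\ge\rho\Big\{\sum_iw_i/\kappa(Y_i)\Big\}\Big\{\sum_jw_j\kappa(Y_j)\Big\}\ge\rho.$$
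Thus (S.6) gives $P(S>t')\le1/(\rho t')$ for every $t'>0$, and so $R_{\rm Cauchy}\le1/\rho+o(1)$. Since $1/\rho=1+a^*$, part 3 follows.

Corollary 2 follows from part 1 and (S.11), because $\log c_\alpha=L+O(1)$ and $\log l_\alpha=2L+O(1)$. ∎

### S5 Proof of Theorem 3

*Part 1.* By Theorem 1, it suffices to prove $B\to1$. We form a weighted graph of simultaneous exceedances. Slepian's inequality shows that its small vertex sets carry little internal weight. We then bound its number of large eigenvalues, an idea taken from Arora, Barak and Steurer (2015).

Let $D=nt$, so that $u^2\sim2\log D$, and let $K=D^{1-\rho-\delta/2}$. The hypothesis gives
$$k:=n^{-1}\operatorname{tr}\Gamma^2\le2k(\Sigma)=o(K).$$
For a set of indices $V$, let $N_V=\#\{i\in V:Y_i>u\}$, and let $N$ be the count over all indices. Define a symmetric matrix $W$ with zero diagonal by
$$W_{ij}=D\,E[N^{-1};\,Y_i>u,\ Y_j>u],\qquad i\ne j.$$
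Its entries are nonnegative and its row sums are at most 1, so its operator norm is at most 1. Its total weight is
$$\sum_{i,j}W_{ij}=D\,E(N-1)_+=n(1-B). \tag{S.12}$$

*Step 1: small sets.* If $1\le|V|\le2K$, then Slepian's inequality and (S.9) give
$$\sum_{i,j\in V}W_{ij}\le D\,E(N_V-1)_+\le|V|(1-B^\rho_{|V|})\le\zeta|V|,\qquad\zeta=D^{-c}.$$
Let $f\ge0$ be a vector supported on such a $V$. Integrating this bound over the level sets of $f^2$ gives $\sum W_{ij}\min(f_i,f_j)^2\le\zeta|f|^2$. The row sums give $\sum W_{ij}\max(f_i,f_j)^2\le2|f|^2$. By the Cauchy–Schwarz inequality, $f^TWf\le\sqrt{2\zeta}\,|f|^2$. Since $W$ is symmetric with nonnegative entries, its principal submatrix on $V$ has norm at most $\sqrt{2\zeta}$.

*Step 2: large eigenvalues.* Let $f\ge0$ have $\sum f_i\le1$, and put $g=Wf$. Then $\sum g_i\le1$ and $|g|\le|f|$. The set $V=\{i:\max(f_i,g_i)>1/K\}$ has at most $2K$ elements. In $|g|^2=\sum g_iW_{ij}f_j$, the terms with $i\notin V$ sum to at most $1/K$, and so do those with $j\notin V$. Step 1 handles the rest:
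$$|Wf|^2\le2/K+\sqrt{2\zeta}\,|f|^2.$$
Iterate this from a coordinate vector $e_i$. For a sufficiently large fixed integer $m$,
$$|W^me_i|^2\le4/K+(2\zeta)^{m/2}\le5/K.$$
Thus $\operatorname{tr}W^{2m}\le5n/K$. For fixed $\tau>0$, at most $5n/(K\tau^{2m})$ eigenvalues of $W$ exceed $\tau$.

In an orthonormal eigenbasis of $W$, the diagonal entries of $\Gamma$ are nonnegative, their sum is $n$, and their sum of squares is at most $nk$. By the Cauchy–Schwarz inequality,
$$n^{-1}\operatorname{tr}(W\Gamma)\le\tau+\{5k/(K\tau^{2m})\}^{1/2}=\tau+o(1). \tag{S.13}$$

*Step 3: weakly correlated pairs.* Let $\rho_0=1/\{4(1+A)\}$. If $\Gamma_{ij}\le\rho_0$, then $W_{ij}\le DP(Y_i+Y_j>2u)\le De^{-u^2/(1+\rho_0)}$. Since $D\le2t^{1+A}$,
$$\frac1n\sum_{\Gamma_{ij}\le\rho_0}W_{ij}\le t^{-1}D^{2\rho_0+o(1)}\le t^{-1/2+o(1)}.$$
With (S.12), this gives $n^{-1}\operatorname{tr}(W\Gamma)\ge\rho_0(1-B)-o(1)$. As $\tau$ in (S.13) is arbitrary, $B\to1$.

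*Part 2.* Let $m=[(d/\alpha)^{1-\rho+\delta}]\le d$. Split the $d$ indices into blocks with sizes between $[m/2]$ and $m$. Take correlation $\rho$ within blocks and $0$ between blocks, so that $\lambda_{\max}(\Sigma)\le m$. By a union bound over blocks, and over signs in the two-sided case,
$$B\le\max_{[m/2]\le m'\le m}B^\rho_{m'}.$$
For these $m'$ we have $\sqrt{2\log m'}=\{\sqrt{1-\rho+\delta}+o(1)\}u$, so $B\to0$ by (S.8). Theorem 1 gives both conclusions. ∎
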